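# Stochastic damping Hamiltonian systems under partial observation: a sharp central limit theorem for the invariant density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimators of the invariant density of a smooth, exponentially ergodic damping Hamiltonian system with constant noise, built from $n$ positions sampled with a step $h\to0$. When the bias is negligible, we prove that they are asymptotically normal if and only if an explicit effective sample size tends to infinity. This holds in every dimension $d$ and at every point, with a mild condition on the kernel when $d=1$ and the velocity is zero. We identify the normalization and estimate it from the data. With kernels of high order, the estimator of Cattiaux, León and Prieur is asymptotically normal with error $O_P(n^{-\eta})$ for any given $\eta<1/3$, whereas their theorem requires $\eta<1/(2+4d)$. After extrapolation, any $\eta<1/2$ is reached.

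*MSC:* 62G07, 60H10, 60F05.

*Keywords:* kinetic diffusion, kernel density estimation, partial observation, studentization.

## 1. Introduction

Consider the diffusion $Z_t=(X_t,Y_t)$ in $\mathbb R^{2d}$ that solves

$$dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-\big(c(X_t,Y_t)Y_t+\nabla V(X_t)\big)dt.\tag{1.1}$$

Here $W$ is a Brownian motion, $\sigma\ne0$ is a constant, $c$ is the damping matrix and $V$ is the potential. Throughout, the coefficients are smooth and the process is exponentially ergodic (Hypothesis $\mathcal H$ below). We estimate its invariant density $p$ at a point $z=(x,y)$ from the positions $X_{ih}$ alone, where $h=h_n\to0$.

Cattiaux, León and Prieur (2014) use a kernel $K$ of order $m$ with bandwidths $b_1,b_2\to0$, and replace velocities by difference quotients. Put $\beta=(b_1b_2)^d$. Their Theorem 3.3 gives asymptotic normality at speed $\sqrt{n\beta}$ under

$$n\beta\to\infty,\qquad n\beta(b_1\vee b_2)^{2m+2}\to0,\qquad \frac{b_1b_2}{h^2}\to0,\qquad \frac{nh\,b_1^d}{b_2^{d+2}}\to0,\tag{1.2}$$

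and one more condition of the last type. The third condition makes the observations behave like independent ones. The fourth keeps the estimator close to the one built on the true velocities. Together they restrict polynomial rates to $n^{-\eta}$ with $\eta<1/(2+4d)$.

Later work has dealt with risk bounds. Comte, Prieur and Samson (2017) select the bandwidths adaptively. For a continuous record and $d=1$, Delattre, Gloter and Yoshida (2022) prove variance upper bounds that depend on whether $y=0$, and minimax lower bounds. Dexheimer and Strauch (2022) extend the upper bounds to all $d$. For elliptic diffusions, Amorino and Gloter (2023) locate the transition between the discrete and continuous rates. As far as we know, the conditions for the limit law have not been improved.

Our main result is Theorem 3.1. It involves an explicit time $\tau$, defined in (3.3), which measures the duration of one visit to the support of the kernel, and the effective number of visits

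$$N_n=\frac{nh\beta}{h+\tau}.$$

For $r\ge1$, let $\hat p_n$ be the estimator that combines the difference quotients of lags $h,\dots,rh$ with Richardson weights. The case $r=1$ is the original estimator. Assume the bias condition

$$N_n\big(h^{2r}+(b_1\vee b_2)^{2m+2}\big)\to0,$$

and assume $\int K(u,0)\,du\neq0$ if $d=1$ and $y=0$. Then, with a standard error $\hat\Sigma_n$ computed from the data,

$$\frac{\hat p_n-p(z)}{\hat\Sigma_n}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1)\qquad\text{if and only if}\qquad N_n\to\infty .$$

We also identify the deterministic normalization. The theorem contains the earlier one (Remark 3.3) and gives every exponent $\eta<r/(2r+1)$ in every dimension, for kernels of high enough order (Remark 3.4). The results concern a fixed model, and we make no minimax claim.

The proof has three ingredients. We expand the law of the difference quotient in powers of $h$, so that the missing velocity causes a bias that does not grow as the bandwidths shrink. We compute covariances by comparison with integrated Brownian motion. Finally we bound the probability of a visit, which gives both a variance lower bound for signed kernels and the necessity of $N_n\to\infty$.

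Several ideas come from elsewhere. Maillet and Szymanski (2024) expand the density of a locally averaged elliptic diffusion and remove the bias by Richardson extrapolation. Counting visits rather than observations is the clumping heuristic of Aldous (1989). The logarithm that appears for $d=1$, $y=0$ is related to the one found by Sköld and Hössjer (1999) for processes with differentiable paths.

## 2. The model and its properties

The point $z=(x,y)$ is fixed. A generic point is $w=(u,v)$, and $\langle w\rangle=1+|w|$. Constants in $\lesssim$ and $\asymp$ may depend on the model, on $z,K,r$, and on an arbitrary integer $q\geq1$ when one appears.

### 2.1. Long time behavior

Put $F(u,v)=-c(u,v)v-\nabla V(u)$ and $H(u,v)=1+|v|^2/2+V(u)-\inf V$.

**Hypothesis $\mathcal H$.**

1. $c$ and $V$ are $C^\infty$. Both $V$ and the symmetric part of $c$ are bounded below, and $c$ is bounded on $\{|u|\le R\}\times\mathbb R^d$ for every $R$.
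2. There is an invariant probability $\mu$ with $\int H^q\,d\mu<\infty$ for all $q$. For some $\rho\in(0,1)$ and some locally bounded $\Psi\in L^1(\mu)$,
$$\|P_t(w,\cdot)-\mu\|_{TV}\le\Psi(w)\rho^t.\tag{2.1}$$

These properties hold under the hypotheses of Cattiaux, León and Prieur (2014); see their Section 2.1 and Wu (2001). We assume $\mathcal H$ from now on. For bounded $\phi$, (2.1) gives

$$\|P_t\phi-\mu(\phi)\|_{L^2(\mu)}\lesssim\|\phi\|_\infty\,\rho^{t/2}.\tag{2.2}$$

The generator satisfies $\mathcal LH^q\le C_qH^q$. So there is no explosion, $e^{-C_qt}H^q(Z_t)$ is a supermartingale, and

$$\mathbb P_w\Big(\sup_{t\le1}H(Z_t)\ge a\Big)\lesssim (H(w)/a)^q.\tag{2.3}$$

### 2.2. Small time behavior

By Hörmander's theorem, $p$ and the transition densities $p_t(w,\cdot)$ are smooth.

The *free process* is the solution of (1.1) with $F=0$. Its transition density has the form

$$g_t(w,w')=t^{-2d}\,g\big(t^{-3/2}(u'-u-tv),\,t^{-1/2}(v'-v)\big),$$

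where $g$ is a nondegenerate centered Gaussian density. Let $\mathbb Q$ be the $\sigma$-finite law of the free process started from Lebesgue measure. It is stationary. A star, as in $g^*_t$, $\mathbb P^*_w$ and $\mathbb Q^*$, refers to the free process with $2\sigma$ in place of $\sigma$.

Write $\bar Z^{(t)}=(X_0,(X_t-X_0)/t)$ and $\bar Z^{(0)}=Z_0$. For the free process, $\bar Z^{(t)}-Z_0$ depends only on $W$. Hence, for nonnegative $\phi$ and $G$,

$$\mathbb Q\big[\phi(\bar Z^{(t)})\,G(W)\big]=\mathbb E[G(W)]\int\phi,\tag{2.4}$$

and the same holds for $\mathbb Q^*$.

The next two results use the parametrix method, as in Konakov, Menozzi and Molchanov (2010), and a localization in the spirit of Cattiaux (1986). We give proofs because we need to control large velocities.

**Lemma 2.1.** *Replace $F$ by $\tilde F\in C_c^\infty$ with $|\tilde F|\le R$, and let $\tilde p_t$ be the resulting transition density. If $R^2t\le A$, then $|\tilde p_t-g_t|\le C(A,d,\sigma)R\sqrt t\,g_t^*$.*

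*Proof.* Let $P^0$ be the free semigroup, and iterate Duhamel's formula
$$\tilde P_t\phi=P^0_t\phi+\int_0^t\tilde P_s(\tilde F\cdot\nabla_vP^0_{t-s}\phi)\,ds.$$
We have $g_t\le Cg_t^*$ and $|\nabla_vg_t|\le Ct^{-1/2}g_t^*$. By the Chapman–Kolmogorov equation for $g^*$, the $k$-th term has a kernel bounded by $C(CR\sqrt t)^kg_t^*/\lfloor k/2\rfloor!$. The remainder tends to zero as an operator on $L^\infty$ for the same reason. Sum over $k\ge1$. ∎

Let $\mathcal S=\{|u-x|\le1\}\times\mathbb R^d$ and $\mathcal C=\bar B(z,1)$. From now on, $\tilde p_t$ corresponds to a fixed $\tilde F\in C_c^\infty$ equal to $F$ on $B(z,4)$.

**Proposition 2.2.** *For every $q$ there is $q'$ such that:*

*(i) for $w,w'\in\mathcal S$ and $t\le1$,*
$$p_t(w,w')\lesssim g_t^*(w,w')+t^q\langle w\rangle^{q'}\langle w'\rangle^{-q},\qquad p(w')\lesssim\langle w'\rangle^{-q};$$

*(ii) on $\mathcal C\times\mathcal C$ and for $t\le 1$, $|p_t-\tilde p_t|\lesssim t^q$ and $|p_t-g_t|\lesssim\sqrt t\,g_t^*+t^q$;*

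*(iii) $p_t(w,w')\lesssim(t\wedge1)^{-2d}$ for all $w\in\mathbb R^{2d}$, $w'\in\mathcal C$ and $t>0$.*

*Proof.* Fix $w'\in\mathcal S$. Put $R=\langle w'\rangle$, $U=B(w',2)$ and $t_R=1/(4R^2)$. Let $p_t^U$ be the density of the process killed on leaving $U$.

On $B(w',3)$ the drift $(v,F)$ is $O(R)$. Cutting $F$ off outside $U$, Lemma 2.1 gives $p_t^U\lesssim g_t^*$ for $t\le t_R$. Chapman–Kolmogorov then gives $p_t^U\lesssim R^{4d}$ for $t\ge t_R$. If $|w-w'|=1$, $|w''-w'|\le1/2$ and $t\le t_R$, then $|w''-(u+tv,v)|\ge1/4$, so $g_t^*(w,w'')\lesssim1$. For such points, therefore, $p_t^U(w,w'')\lesssim R^{4d}$ for all $t$.

From a point of $\bar B(w',3/2)$, a displacement of $1/2$ within time $t$ has probability $\lesssim(Rt)^q$. Indeed, when $Rt$ is small it requires $|\sigma|\sup_{s\le t}|W_s|\ge1/4$.

Let $s_1<s_2<\cdots$ be the successive times at which $Z$ enters $\bar B(w',1)$ coming from $U^c$. Given the past at $s_i$, we have $s_{i+1}-s_i\gtrsim1/R$ with probability at least $1/2$. So $\mathbb E[e^{-(s_{i+1}-s_i)}\mid\mathcal F_{s_i}]\le1-1/(CR)$, and for $t\le 1$,
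$$\sum_i\mathbb P_w(s_i\le t)\lesssim R\,\mathbb P_w(s_1\le t).$$
The last probability is $\lesssim(Rt)^{2q}$ by the displacement bound, and $\lesssim(H(w)/R^2)^{2q}$ by (2.3). Take the geometric mean of these bounds and decompose according to the last $s_i$ before $t$. Almost everywhere on $B(w',1/2)$, we obtain

$$0\le p_t(w,\cdot)-p_t^U(w,\cdot)\lesssim R^{4d+1}\min\{1,(tH(w)/R)^q\}.\tag{2.5}$$

The first bound in (i) follows, because $H(w)\lesssim\langle w\rangle^2$ on $\mathcal S$, while for $w\in U$ and $t\ge t_R$ we have $\langle w\rangle\asymp R$ and $1\lesssim(R^2t)^q$. For the second, integrate (2.5) at $t=1$ against $\mu$ and use $\mu(U)\lesssim R^{-q}$.

If $w'\in\mathcal C$, the drifts $F$ and $\tilde F$ give the same killed process, and the displacement bound applies to both. With Lemma 2.1 this gives (ii). Finally, (iii) follows from (2.5) for $t\le1$, and from Chapman–Kolmogorov for $t>1$. ∎

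By (ii), for small $t$ and $w,w'\in\mathcal C$,

$$p_t(w,w')\gtrsim t^{-2d}\quad\text{if }|u'-u-tv|\le t^{3/2}\text{ and }|v'-v|\le3\sqrt t.\tag{2.6}$$

By Girsanov's theorem in a large ball, $P_1(w,\cdot)$ charges every nonempty open set, and hence so does $\mu$. Together with (2.6) and invariance, this shows that $p(z)>0$.

### 2.3. The law of the difference quotient

**Proposition 2.3.** *There are smooth functions $a_0=p,a_1,a_2,\dots$ on $B(z,1/4)$ with the following property. For every $q$, all small $t$, all Borel sets $A\subset B(z,1/4)$ and all $|\phi|\le\mathbf 1_A$,*

$$\mathbb P_\mu\big(\bar Z^{(t)}\in A,\ (Z_0,Z_t)\notin\mathcal C^2\big)\lesssim|A|\,t^q,\tag{2.7}$$

$$\Big|\mathbb E_\mu\phi(\bar Z^{(t)})-\sum_{j<q}t^j\int\phi\,a_j\Big|\lesssim|A|\,t^q.\tag{2.8}$$

*Moreover $a_1=\frac12v\cdot\nabla_up-\frac{\sigma^2}{12}\Delta_vp$.*

*Proof.* On the event in (2.7), both $Z_0$ and $Z_t$ lie in $\mathcal S$, so Proposition 2.2(i) applies. On this event $Y$ oscillates by at least $1/4$ during $[0,t]$. By (2.4), the Gaussian term therefore contributes $O(|A|t^q)$. The other term contributes at most a constant times
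$$t^q\iint\mathbf 1_A\big(u,(u'-u)/t\big)\,(1+|v|)^{-d-1}(1+|v'|)^{-d-1}\,dw\,dw'\lesssim|A|t^q .$$
This proves (2.7).

Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $\mathcal C$. Since $\tilde p_t\lesssim g_t^*$, (2.7) also holds for the process with drift $\tilde F$ and initial measure $\chi p\,dw$. By Proposition 2.2(ii), it is enough to prove (2.8) for that process.

Put $t=\varepsilon^2$ and rescale time to $[0,1]$. For a standard Brownian motion $B$, the path solves
$$\mathsf x_s=u+\varepsilon^2\int_0^s\mathsf y,\qquad\mathsf y_s=v+\varepsilon\sigma B_s+\varepsilon^2\int_0^s\tilde F(\mathsf x,\mathsf y),$$
and $\bar Z^{(t)}=\Xi_\varepsilon(w):=(u,\int_0^1\mathsf y)$. These equations also make sense for $\varepsilon\le0$. Differentiate them and apply Gronwall's lemma. There is a deterministic $\varepsilon_0>0$ such that, for $|\varepsilon|\le\varepsilon_0$,
$$\|D_w\Xi_\varepsilon-I\|\le1/2,\qquad|\Xi_\varepsilon(w)-w|\lesssim1+\|B\|_\infty,$$
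and each derivative of $\Xi$ in $(\varepsilon,w)$ is bounded by a polynomial in $|w|+\|B\|_\infty$.

So $\Xi_\varepsilon$ is a diffeomorphism, and $\bar Z^{(t)}$ has the density
$$\mathbb E\big[(\chi p)(\Xi_\varepsilon^{-1}w')\,\det D\Xi_\varepsilon^{-1}(w')\big],$$
which is $C^\infty$ in $(\varepsilon,w')$. This density is even in $\varepsilon$, because $B$ and $-B$ have the same law. Taylor's formula in $\varepsilon$ gives (2.8).

Finally, $\int_0^1\mathsf y=v+\varepsilon\sigma\int_0^1B+\frac12\varepsilon^2\tilde F(w)+O(\varepsilon^3)$. Testing against smooth functions gives $a_1=-\frac12\operatorname{div}_v(Fp)+\frac{\sigma^2}6\Delta_vp$. Now use the stationary equation $\operatorname{div}_v(Fp)=\frac{\sigma^2}2\Delta_vp-v\cdot\nabla_up$. ∎

## 3. Estimation in the stationary regime. Main results

The kernel $K$ is Lipschitz and vanishes outside $\{|u|\le1,|v|\le1\}$. Any compact support can be brought to this form by rescaling the bandwidths. We assume that $\int K=1$ and that the moments of $K$ of orders $1,\dots,m$ vanish. The sequences $h,b_1,b_2$ tend to zero, and
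$$T=nh,\qquad\beta=(b_1b_2)^d,\qquad K_b(u,v)=K\Big(\frac{x-u}{b_1},\frac{y-v}{b_2}\Big).$$

**The estimators.** Fix $r\ge1$. Put $\bar Y_i^k=(X_{(i+k)h}-X_{ih})/(kh)$ for $1\le k\le r$, and $\bar Y_i^0=Y_{ih}$. With $\bar Z_i^k=(X_{ih},\bar Y_i^k)$, define

$$\hat p_n=\frac1{n\beta}\sum_{i=0}^{n-1}\xi_i,\qquad\xi_i=\sum_{k=0}^r\alpha_kK_b(\bar Z_i^k).\tag{3.1}$$

Under *partial observation*, $\alpha_0=0$ and $\alpha_k=(-1)^{k-1}\binom rk$ for $k\geq1$. Under *complete observation*, $\alpha_0=1$ and the other weights vanish. With $L=\lfloor1/h\rfloor$ and $n'=\lfloor n/L\rfloor$, set

$$\hat\Sigma_n^2=\frac1{(n\beta)^2}\sum_{j=0}^{n'-1}\Big(\sum_{jL\le i<(j+1)L}\xi_i\Big)^2.\tag{3.2}$$

**The effective sample size.** Let $\varphi(t)=(1\wedge b_2^2/t)^{d/2}$ and

$$\theta=\frac{b_1}{|y|+b_2+b_1^{1/3}},\qquad\tau=\int_0^\theta\varphi(t)\,dt,\qquad N_n=\frac{T\beta}{h+\tau}.\tag{3.3}$$

If $\theta\le b_2^2$, then $\tau=\theta$. Otherwise $\tau$ has order $b_2\sqrt\theta$ for $d=1$, order $b_2^2\log(e\theta/b_2^2)$ for $d=2$, and order $b_2^2$ for $d\ge3$.

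**The normalization.** We call the design *regular* if $d\ge2$, or $y\ne0$, or $b_2^3/b_1$ is bounded. We call it *critical* if $d=1$, $y=0$ and $b_2^3/b_1\to\infty$. In the critical case we put

$$\ell_n=\log\frac{b_2}{b_1^{1/3}\vee T^{-1/2}},\qquad k_0=\int K(u,0)\,du.\tag{3.4}$$

The *window* is $\mathcal B=\{|u-x|\le b_1,\ |v-y|\le b_2\}$. In the critical case we remove from it the points with $|v|\le T^{-1/2}$. Let
$$f=K_b\mathbf 1_{\mathcal B},\qquad\xi_i^\circ=\sum_k\alpha_kf(\bar Z_i^k),\qquad\gamma_j=\mathbb Q[\xi_0^\circ\xi_j^\circ].$$
Explicitly, with $t=jh$,

$$\gamma_j=\sum_{k,l}\alpha_k\alpha_l\int f(u,v)\,\mathbb Ef(u+tv+A,\ v+D)\,du\,dv.\tag{3.5}$$

Here $A=\sigma\int_0^t(W_s-\bar W_0^k)\,ds$ and $D=\sigma(\bar W_j^l-\bar W_0^k)$, where $\bar W_j^l$ is the mean of $W$ on $[jh,(j+l)h]$. Since $g_t\lesssim t^{-2d}$, we have $|\gamma_j|\lesssim\beta^2(jh)^{-2d}$ for $j>2r$. So we can define

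$$\Gamma_n=\gamma_0+2\sum_{j\ge1}\gamma_j,\qquad\Sigma_n^2=\frac{\Gamma_n}{n\beta^2}.$$

These quantities do not depend on $c$ or $V$.

**Theorem 3.1.** *Assume $\mathcal H$, $Z_0\sim\mu$ and $h,b_1,b_2\to0$. Let the design be regular or critical. In the critical case, assume that $k_0\ne0$ or that $\tau\ell_n=O(h)$. Under partial observation the following holds.*

*(a) If $N_n\to\infty$, there are random variables $G_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ such that*

$$\hat p_n-p(z)=\sqrt{p(z)}\,\Sigma_nG_n+\big((-1)^{r-1}r!\,a_r(z)+o_P(1)\big)h^r+O\big((b_1\vee b_2)^{m+1}\big).\tag{3.6}$$

*In the regular case $\Sigma_n^2\asymp1/N_n$. In the critical case $\gamma_0\asymp\beta$ and*

$$\Sigma_n^2\sim\frac{\gamma_0}{n\beta^2}+\frac{6k_0^2\,\ell_n}{Tb_2^2}\gtrsim\frac1{N_n}.\tag{3.7}$$

*(b) Suppose that $N_n\to\infty$ and $h^r+(b_1\vee b_2)^{m+1}=o(\Sigma_n)$. The second condition holds if $N_n(h^{2r}+(b_1\vee b_2)^{2m+2})\to0$. Then*

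$$\frac{\hat p_n-p(z)}{\Sigma_n}\xrightarrow{\mathcal D}\mathcal N(0,p(z)),\qquad\frac{\hat p_n-p(z)}{\hat\Sigma_n}\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{3.8}$$

*(c) If $N_n\not\to\infty$, then $\limsup_n\mathbb P(\hat p_n=\hat\Sigma_n=0)>0$. Hence neither limit in (3.8) holds, and no deterministic centering and scaling of $\hat p_n$ has a nondegenerate Gaussian limit.*

*Under complete observation the same statements hold with the terms in $h^r$ and $h^{2r}$ deleted.*

Every subsequence of a design has a further subsequence that is regular or critical. So the studentized statement of the introduction holds for arbitrary designs.

In the two simplest regimes, $\Sigma_n$ has a closed form.

**Proposition 3.2.** *Let $N_n\to\infty$.*

*(i) Suppose that $\tau=o(h)$ in the regular case, or $\tau\ell_n=o(h)$ in the critical case. Then $\Gamma_n\sim\gamma_0$. For $r=1$, and under complete observation, this gives $\Sigma_n^2\sim(n\beta)^{-1}\int K^2$.*

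*(ii) Suppose that $y\ne0$, $h=o(b_1)$ and $b_1=o(b_2^2)$. Then, for every $r$,*
$$\Sigma_n^2\sim\frac1{Tb_1^{d-1}b_2^d}\int_{\mathbb R}\int K(u,v)K(u+sy,v)\,du\,dv\,ds.$$

**Remark 3.3 (the earlier theorem).** We always have $\tau\le2b_2\sqrt\theta\le2\sqrt{b_1b_2}$. In the critical case we also have $\tau\ell_n\le(b_1/b_2)\log(b_2^3/b_1)\lesssim\sqrt{b_1b_2}$. So (1.2) implies the hypothesis of Proposition 3.2(i), and it clearly implies $n\beta h^2\to0$. Theorem 3.3 of Cattiaux, León and Prieur (2014) follows.

Even with their normalization, our conditions are weaker. For $y\ne0$, it is enough that $b_1/h\to0$, in place of $b_1b_2/h^2\to0$. Their two conditions for partial observation are replaced by $n\beta h^2\to0$.

**Remark 3.4 (rates).** Take $m\ge d$, $h=n^{-1/(2r+1)}$ and $b_1=b_2=T^{-1/(2m+2)}$. This design is regular. We have $T\beta\lesssim N_n=o(T)$ by (5.1) below, and $Th^{2r}=Tb_1^{2m+2}=1$. So (3.8) holds with
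$$\Sigma_n\lesssim n^{-\eta},\qquad\eta=\frac r{2r+1}\Big(1-\frac d{m+1}\Big).$$

Conversely, suppose that $a_r(z)\ne0$, $N_n\to\infty$ and $(b_1\vee b_2)^{m+1}=o(\Sigma_n)$. By (3.6), the first limit in (3.8) then requires $h^r=o(\Sigma_n)$. Since $nh\Sigma_n^2\to\infty$, this forces $n^{r/(2r+1)}\Sigma_n\to\infty$.

For example, let $c=c_0\,\mathrm{Id}$ with $c_0>0$, as for the harmonic and Kramers oscillators. Then $p\propto e^{-2c_0H/\sigma^2}$ and
$$a_1(z)=p(z)\Big(\frac{dc_0}6-\frac{c_0}{\sigma^2}\,y\cdot\nabla V(x)-\frac{c_0^2}{3\sigma^2}|y|^2\Big).$$
This is nonzero almost everywhere. At such points, $1/3$ is the exact limiting exponent in (3.8) for the undersmoothed original estimator.

## 4. A central limit theorem for triangular arrays of path functionals

To reach the threshold $N_n\to\infty$ we need a criterion of Lindeberg type. Neumann (2013) gives a general result of this kind. For Markov processes, the martingale approximation of Gordin (1969) gives a short proof, which also yields the studentization.

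**Theorem 4.1.** *Let $n'\to\infty$ and $\Delta=\Delta_n\in[1/2,1]$. For each $n$, let $U_0$ be a bounded functional of $(Z_t)_{t\le2\Delta}$ with $\mathbb E_\mu U_0=0$, and let $U_j$ be its shift by $j\Delta$. Assume that*

1. *$n'\sup_w\mathbb E_wU_1^2$ is bounded;*
2. *$n'\,\mathbb E_\mu[U_0^2;|U_0|>\varepsilon]\to0$ for every $\varepsilon>0$;*
3. *$\operatorname{Var}_\mu\sum_{j<n'}U_j\to\lambda^2$.*

*Then, under $\mathbb P_\mu$, $\sum_{j<n'}U_j\xrightarrow{\mathcal D}\mathcal N(0,\lambda^2)$, and $\sum_{j<n'}U_j^2-n'\,\mathbb EU_0^2\to0$ in probability.*

*Proof.* Let $R_j=U_j^2\mathbf 1\{|U_j|\le\varepsilon\}$. By assumption 1, the Markov property and (2.2), we have $|\operatorname{Cov}(R_0,R_j)|\lesssim\varepsilon^2\rho^{j/4}/n'$. So $\operatorname{Var}\sum R_j\lesssim\varepsilon^2$. By assumption 2, $\mathbb E\sum(U_j^2-R_j)\to0$. This proves the second assertion, without using assumption 3.

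Now fix an integer $G$ and define, for $i\ge1$, the martingale differences
$$D_i=\sum_{j=i-1}^{i+G}\Big(\mathbb E[U_j\mid\mathcal F_{(i+1)\Delta}]-\mathbb E[U_j\mid\mathcal F_{i\Delta}]\Big).$$
Up to a bounded number of terms of $L^2$ norm $O(n'^{-1/2})$, the difference $\sum_{j<n'}U_j-\sum_{i\le n'}D_i$ equals $\sum_{G\le j<n'}\mathbb E[U_j\mid\mathcal F_{(j-G)\Delta}]$. By assumption 1 and (2.2),
$$\|\mathbb E[U_j\mid\mathcal F_{i\Delta}]\|_2\lesssim\rho^{(j-i)/4}/\sqrt{n'}\qquad(j\geq i).$$
Expanding the square shows that the last sum has $L^2$ norm $\lesssim\rho^{G/4}$, uniformly in $n$ and $G$.

By the Markov property, the $D_i$ are the successive shifts of one functional of $(Z_t)_{t\le2\Delta}$. They satisfy assumption 1 by Jensen's inequality. Assumption 2 is equivalent to $n'\,\mathbb E(|U_0|-\varepsilon)_+^2\to0$ for all $\varepsilon$. By convexity it is preserved by conditional expectations and finite sums, so the $D_i$ satisfy it too.

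Hence $\sum D_i^2-n'\,\mathbb ED_1^2\to0$ in probability, and $\mathbb E\max_iD_i^2\to0$. Along any subsequence on which $n'\,\mathbb ED_1^2\to\lambda_G^2$, the martingale central limit theorem (Hall and Heyde (1980), Theorem 3.2) gives $\sum D_i\xrightarrow{\mathcal D}\mathcal N(0,\lambda_G^2)$. Since $|\lambda_G-\lambda|\lesssim\rho^{G/4}$, we conclude by letting $G\to\infty$. ∎

## 5. Proof of Theorem 3.1

We take $n$ large. Unless another initial law is indicated, $\mathbb E$ means $\mathbb E_\mu$. Put $\kappa=1+\tau/h$ and $\pi_n=\beta/(h+\tau)$, so that $N_n=T\pi_n=n\beta/\kappa$. Since $\tau\ge\theta\varphi(\theta)$ and $b_1\lesssim\theta$,

$$\pi_n\lesssim(b_2\vee\sqrt\theta)^d\to0.\tag{5.1}$$

For $0\le k\le r$, define
$$I_i^k=\mathbf 1\{\bar Z_i^k\in\mathcal B\},\qquad J_i^k=I_i^k\,\mathbf 1\{Z_{ih}\in\mathcal C,\ Z_{(i+k)h}\in\mathcal C\},\qquad\zeta_i=\sum_k\alpha_kf(\bar Z_i^k)J_i^k.$$
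Let $M_j^k$ and $S_j$ be the sums of $J_i^k$ and of $\zeta_i$ over the block $jL\le i<(j+1)L$. Until Step 8 we assume $N_n\to\infty$, and hence $T\to\infty$.

### Step 1. Occupation of the window by the free process

Set
$$\theta_v=\frac{b_1}{|v|+b_1^{1/3}},\qquad\Lambda(v)=1+\frac1h\int_0^{\theta_v}\varphi,\qquad\bar\kappa=\frac1\beta\int_{\mathcal B}\Lambda(v)\,du\,dv,\qquad s_n^2=n\beta\bar\kappa.$$
Since $\varphi$ is nonincreasing, $\kappa\le\Lambda(v)\le\kappa\,\theta_v/\theta$ on $\mathcal B$. We claim that

$$\bar\kappa\asymp\begin{cases}\kappa&\text{(regular case),}\\1+\tau\ell_n/h&\text{(critical case),}\end{cases}\qquad\int_{\mathcal B}\Lambda\,\mathbf 1\{\Lambda>\delta s_n\}=o(\beta\bar\kappa)\quad\text{for all }\delta>0.\tag{5.2}$$

In the regular case, either $\theta_v/\theta$ is bounded on $\mathcal B$, or $y=0$, $d\ge2$ and $\theta_v/\theta\le1+b_2/|v|$. So $\Lambda/\kappa$ is bounded in $L^{3/2}$ of the uniform law on $\mathcal B$. As $s_n\asymp\kappa\sqrt{N_n}$, the claim follows.

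In the critical case, $\tau=\theta\sim b_1/b_2$ and $Tb_2^2\gtrsim N_n$, so $\ell_n\to\infty$. Also $\Lambda(v)=1+\theta_v/h$, and integration gives the order of $\bar\kappa$. Thus

$$s_n^2\asymp n\beta+Tb_1^2\ell_n/h^2,\qquad\sup_{\mathcal B}\Lambda\le1+b_1\sqrt T/h=o(s_n).\tag{5.3}$$

This proves (5.2). In both cases $\bar\kappa\gtrsim\kappa$, and $\beta/h=\pi_n\kappa$ is both $o(\bar\kappa)$ and $o(s_n)$.

Next we show that, for every $w=(u,v)$,

$$\sum_{j\ge0}\mathbb P_w^*(I_j^l=1)\lesssim\Lambda(v).\tag{5.4}$$

Let $t=jh>0$. Given $X_t$, the vector $\bar Y_j^l$ is Gaussian with covariance $\gtrsim t\,\mathrm{Id}$. Project $X_t-x$ on the direction of $v$, or on any direction if $v=0$. This gives $\mathbb P_w^*(I_j^l=1)\lesssim\varphi(t)e_j$, where
$$e_j=\mathbb P(|\psi(t)|\le b_1),\qquad\psi(t)=u_0+t|v|+t^{3/2}G,$$
for a real number $u_0$ and a fixed nondegenerate centered Gaussian variable $G$.

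From $e_j\lesssim1\wedge b_1t^{-3/2}$ we get $\sum e_j\lesssim b_1^{2/3}/h$. If $v\ne0$, then $\psi'\ge|v|/2$ on the interval $\{t:3\sqrt t\,|G|\le|v|\}$. This interval therefore contains at most $1+4b_1/(h|v|)$ grid times with $|\psi|\le b_1$. Furthermore,
$$\mathbb P\big(|\psi(t)|\le b_1,\ 3\sqrt t\,|G|>|v|\big)\lesssim b_1t^{-3/2}e^{-|v|^2/(Ct)}\lesssim b_1(t+|v|^2)^{-3/2},$$
and these bounds sum to $O(b_1/(h|v|))$. Altogether $\sum e_j\lesssim1+\theta_v/h$. Splitting at $t=\theta_v$ gives
$$\sum_{j\geq1}\varphi(jh)e_j\le\frac1h\int_0^{\theta_v}\varphi+\varphi(\theta_v)\sum_{j\geq1} e_j\lesssim\Lambda(v),$$
which is (5.4).

Let $\omega_i\sqrt h$ be the oscillation of $Y$ on $[ih,(i+r)h]$. Then

$$\Lambda(Y_t)\le2(1+\omega_0)\Lambda(\bar Y_0^k)\qquad(t\le rh).\tag{5.5}$$

Indeed, if $h\ge b_1^{2/3}$ then $1\le\Lambda\le2$. Otherwise $|\bar Y_0^k|+b_1^{1/3}\le(1+\omega_0)(|Y_t|+b_1^{1/3})$.

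The Markov property at time $rh$, with (5.4), (5.5) and (2.4), now gives

$$\sum_{j\ge0}\mathbb Q^*[I_0^kI_j^l]\lesssim\beta\bar\kappa.\tag{5.6}$$

The same bound holds for $\mathbb Q$, since $g_t\lesssim g_t^*$.

### Step 2. Comparison with the free process

Let $\nu$ be an initial law whose restriction to $\mathcal C$ has a density $\varrho\lesssim1$. Let $0\le j\le L$, and let $\Theta$ be a function of $(Z_0,Z_{kh},Z_{jh},Z_{(j+l)h})$ with $|\Theta|\le J_0^kJ_j^l$. Then

$$\big|\mathbb E_\nu\Theta-\mathbb Q[\varrho(Z_0)\Theta]\big|\lesssim\sqrt{(j+1)h}\;\mathbb Q^*|\Theta|+\beta h^2\,\mathbf 1_{j\le r}+\beta^2\,\mathbf 1_{j>r}.\tag{5.7}$$

To see this, note that both integrals run over states in $\mathcal C$ and involve at most three transition densities. Replace each $p_t$ by $g_t$ using Proposition 2.2(ii) with $q=4d+2$. The error terms are of three kinds.

- The terms containing no remainder $t^q$ give the first term of (5.7).
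- If a remainder belongs to a time gap of length at most $rh$, bound each other factor by $Ch^{-2d}$. The integrand is then $O(h^2)$. The domain of integration has measure $O(\beta)$, and $O(\beta^2)$ if $j>r$.
- In the remaining terms $j>r$, the middle factor is bounded, and the outer factors are $\lesssim g^*$. They contribute $\lesssim\mathbb Q^*[I_0^k]\,\mathbb Q^*[I_0^l]\lesssim\beta^2$.

For $w\in\mathcal C$ and $1\le j\le L$, the same expansion gives $\mathbb E_wJ_j^l\lesssim\mathbb P_w^*(I_j^l=1)+\beta$. By (5.4),

$$\sum_{j\le L}\mathbb E_wJ_j^l\lesssim\Lambda(v)+\beta/h\qquad(w\in\mathcal C).\tag{5.8}$$

Combining (5.6) and (5.7) with Proposition 2.2(iii), we also get

$$\sup_w\mathbb E_wJ_j^l\lesssim\beta\,(jh\wedge1)^{-2d}\quad(j\ge1),\qquad\sup_w\mathbb E_w(M_1^k)^2\lesssim L\beta\bar\kappa.\tag{5.9}$$

By stationarity, $\mathbb EJ_0^k\lesssim\beta$ and $\mathbb E(M_0^k)^2\lesssim L\beta\bar\kappa$.

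### Step 3. The variance

Fix $\delta\in(0,1/2)$. If $I_j^l=1$ and $\omega_j\le h^{-1/4}$, the path stays within $o(1)$ of $z$ during $[jh,(j+r)h]$. Also $\mathbb Q[I_j^l;\,\omega_j>h^{-1/4}]\lesssim\beta h^2$ by (2.4). Since $p$ is continuous,
$$\big|\mathbb Q[p(Z_0)\zeta_0\zeta_j]-p(z)\gamma_j\big|\lesssim o(1)\sum_{k,l}\mathbb Q[I_0^kI_j^l]+\beta h^2,$$
uniformly in $j$. We combine this with (5.6), (5.7) and $|\mathbb E\zeta_0|\lesssim\beta$ to obtain
$$\sum_{jh\le\delta}\big|\operatorname{Cov}(\zeta_0,\zeta_j)-p(z)\gamma_j\big|\lesssim(\sqrt\delta+o(1))\,\beta\bar\kappa.$$

For $jh>\delta$, condition the $k$-th term of $\zeta_0$ at time $kh$, when the process is in $\mathcal C$. By (5.9), the covariance is at most $C_\delta\beta^2$ in absolute value. For $jh\ge3$, apply (2.1) to the function $w\mapsto\mathbb E_w\zeta_L$, which is $O(\beta)$. Since $\Psi$ is bounded on $\mathcal C$, we get $|\operatorname{Cov}(\zeta_0,\zeta_j)|\lesssim\beta^2\rho^{jh}$. Therefore
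$$\sum_{jh>\delta}\big(|\operatorname{Cov}(\zeta_0,\zeta_j)|+|\gamma_j|\big)\le C_\delta\,\beta^2/h=o(\beta\bar\kappa).$$

For $n_1\ge L$ and $jh\le\delta$, we have $1-j/n_1=1+O(\delta)$. Letting $\delta\to0$, we conclude that, uniformly in $n_1\ge L$,

$$\operatorname{Var}\sum_{i<n_1}\zeta_i=n_1\big(p(z)\Gamma_n+o(\beta\bar\kappa)\big).\tag{5.10}$$

### Step 4. The probability of a visit

We prove that

$$\sup_w\mathbb P_w(M_1^k\ge1)\lesssim\pi_n.\tag{5.11}$$

If $\tau\le4h$, this follows from the first bound in (5.9). Assume $\tau>4h$.

Call an index $i$ with $J_i^k=1$ *calm* if $|Y_{(i+k)h}-\bar Y_i^k|\le\sqrt\tau$. By (5.7), (2.4) and Chebyshev's inequality, the expected number of indices in the block that have $J_i^k=1$ and are not calm is $\lesssim L\beta(h/\tau+h^2)\lesssim\beta/\tau$.

Let $i$ be the first calm index of the block. Then $(i+k)h$ is a stopping time. Since $h\le\tau\le\theta$, the state $(u,v)$ at that time satisfies
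$$|u-x|\le(r+1)b_1,\qquad|v-y|\le b_2+\sqrt\tau.$$
Let $v_0$ be the point of $\bar B(y,b_2)$ nearest to $v$, and let $\tau/4\le t\le\theta$. As $\sqrt\theta\le b_1^{1/3}$, we have $t|v|+t^{3/2}\le2b_1$. So the set
$$\{|u'-u-tv|\le t^{3/2},\ |v'-v_0|\le b_2\wedge\sqrt t\}$$
is contained in $\mathcal B'=\{|u'-x|\le(r+3)b_1,\ |v'-y|\le2b_2\}$. On this set $|v'-v|\le3\sqrt t$. By (2.6), $P_t((u,v),\mathcal B')\gtrsim\varphi(t)$.

After the first calm index, the expected number of grid times spent in $\mathcal B'$ before time $3$ is therefore at least a constant times
$$\sum_{\tau/4\le jh\le\theta}\varphi(jh)\ge\frac1h\int_{\tau/4+h}^\theta\varphi\ge\frac\tau{2h}.$$
By Proposition 2.2(iii), the expected number of grid times of $[1/2,3]$ spent in $\mathcal B'$ is $O(\beta/h)$. So a calm index exists with probability $O(\beta/\tau)$, which proves (5.11).

### Step 5. The order of $\Gamma_n$

We show that $\Gamma_n\asymp\beta\bar\kappa$. The upper bound follows from (5.6).

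*Regular case.* Proposition 2.3 gives $\mathbb ES_0\sim L\beta p(z)$, and $p(z)>0$. By the Cauchy–Schwarz inequality and (5.11),
$$\mathbb ES_0^2\ge\frac{(\mathbb ES_0)^2}{\mathbb P(S_0\ne0)}\gtrsim\frac{L^2\beta^2}{\pi_n}\asymp L\beta\kappa.$$
Since $(\mathbb ES_0)^2=o(L\beta\kappa)$, (5.10) yields $\Gamma_n\gtrsim\beta\kappa$. Thus $\Sigma_n^2\asymp1/N_n$.

*Critical case.* We have $\mathbb Q[\xi_0^\circ]\sim\beta$ and $\mathbb Q(\xi_0^\circ\ne0)\lesssim\beta$. Hence $\gamma_0\asymp\beta$.

For $t=jh>0$, take the two rescaled positions as integration variables in (3.5). The integral with indices $(k,l)$ becomes $b_1^2t^{-1}E_j$, where
$$E_j=\mathbb E\int_{[-1,1]^2}K(u,-\mathsf v_1/b_2)\,K(u',-\mathsf v_2/b_2)\,\mathbf 1\{|\mathsf v_1|\wedge|\mathsf v_2|>T^{-1/2}\}\,du\,du',$$
with $\mathsf v_1=(b_1(u-u')-A)/t$ and $\mathsf v_2=\mathsf v_1+D$. In particular $|E_j|\lesssim1$.

The Gaussian law of $(A/t^{3/2},D/\sqrt t)$ does not depend on $h$. As $j\to\infty$, it tends to the law of $\sigma(\int_0^1W,W_1)$. So it is uniformly nondegenerate for $j\ge j_0$, where $j_0$ depends only on $r$.

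Put $R_t=b_1/t+\sqrt t$, and regard $u,u'$ as independent uniform variables. For $j\ge j_0$, the variables $\mathsf v_1/R_t$ and $\mathsf v_2/R_t$ have uniformly bounded densities and first absolute moments. Since $K$ is Lipschitz,
$$|E_j|\lesssim\min\Big(R_t\sqrt T,\ \frac{b_2}{R_t}\Big),\qquad|E_j-k_0^2|\lesssim\frac{R_t}{b_2}+\frac1{R_t\sqrt T}.$$
With the notation $[a]=a\wedge a^{-1}$, this gives
$$\big|E_j-k_0^2\,\mathbf 1\{T^{-1/2}\le R_t\le b_2\}\big|\lesssim[R_t/b_2]+[R_t\sqrt T].$$
On each side of $t=b_1^{2/3}$, $R_t$ is comparable to one of its two terms. Summing over dyadic blocks gives $\sum_jj^{-1}[R_{jh}/\lambda]\lesssim1$, uniformly in $\lambda>0$.

The set $\{t:R_t\le\lambda\}$ is an interval that contains $[2b_1/\lambda,\lambda^2/4]$ and is contained in $[b_1/\lambda,\lambda^2]$. Its measure for $dt/t$ is therefore $3\log_+(\lambda/b_1^{1/3})+O(1)$. So $\{t:T^{-1/2}\le R_t\le b_2\}$ consists of at most two intervals, of total measure $3\ell_n+O(1)$. The part below $j_0h$ has measure at most $\log_+(h/\tau)+O(1)$. Since $\sum\alpha_k=1$, we obtain
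$$\Gamma_n=\gamma_0+\frac{b_1^2}h\Big(6k_0^2\ell_n+O\big(1+\log_+(h/\tau)\big)\Big).$$

Now $b_1^2/h\sim\beta\tau/h$, and
$$\sup_{a>0}\frac{a(1+\log_+(1/a))}{1+a\ell_n}\le\frac{1+\log\ell_n}{\ell_n}\to0.$$
So the error term is $o(\beta\bar\kappa)$. If $k_0\ne0$ or $\tau\ell_n=O(h)$, then $\Gamma_n\asymp\beta\bar\kappa$ and (3.7) follow.

### Step 6. The Lindeberg condition

Fix $k$ and omit it from the notation. We show that, for every $\varepsilon>0$,

$$\mathbb E[M_0^2;\,M_0>\varepsilon s_n]=o(L\beta\bar\kappa).\tag{5.12}$$

Fix $\delta>0$. Write $J_i=J_i'+J_i''$, where $J_i'=J_i\mathbf 1\{\Lambda(Y_{(i+k)h})\le\delta s_n\}$, and split $M_0=M'+M''$ accordingly. By (5.8), on $\{J_i=1\}$,
$$\mathbb E\Big[\sum_{i\le j<L}J_j\ \Big|\ \mathcal F_{(i+k)h}\Big]\lesssim\Lambda(Y_{(i+k)h})+\beta/h.$$
Expand the powers of $M'$ and $M''$ over ordered indices, and sum over the largest index first. This gives
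$$\mathbb EM'^3\lesssim(\delta s_n+\beta/h)\,\mathbb EM_0^2,\qquad\mathbb EM''^2\lesssim L\,\mathbb E[J_0''\Lambda(Y_{kh})]+L\beta^2/h.$$

Since $\Lambda\le2/h$, we can apply (5.7) to $\Theta=\frac h2J_0''\Lambda(Y_{kh})$. With (5.5) and (2.4), we get
$$\mathbb E[J_0''\Lambda(Y_{kh})]\lesssim\mathbb E^*\Big[(1+\omega_0)\int_{\mathcal B}\Lambda\,\mathbf 1\{2(1+\omega_0)\Lambda>\delta s_n\}\Big]+\beta h.$$
For the free process, $\omega_0$ is integrable and its law does not depend on $n$. By (5.2) and dominated convergence, the right side is $o(\beta\bar\kappa)$. Therefore
$$\mathbb E[M_0^2;\,M_0>\varepsilon s_n]\le4\,\mathbb EM''^2+\frac{8\,\mathbb EM'^3}{\varepsilon s_n}\lesssim\Big(\frac\delta\varepsilon+o(1)\Big)L\beta\bar\kappa.$$
Since $\delta$ is arbitrary, (5.12) follows.

### Step 7. Proof of (a) and (b)

Apply Theorem 4.1 with $\Delta=Lh$ and $U_j=(S_j-\mathbb ES_0)/\sqrt{n\Gamma_n}$. We have
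$$n'L\sim n,\qquad\sqrt{n\Gamma_n}=n\beta\Sigma_n\asymp s_n,\qquad|S_j|\lesssim\sum_kM_j^k,\qquad n'(\mathbb ES_0)^2=o(s_n^2).$$
So its three assumptions follow from (5.9), (5.12) and (5.10), with $\lambda^2=p(z)$. The last, incomplete block has $L^2$ norm $o(s_n)$. Using (5.10) also with $n_1=L$, we obtain

$$\frac{\sum_{i<n}(\zeta_i-\mathbb E\zeta_i)}{n\beta\Sigma_n}\xrightarrow{\mathcal D}\mathcal N(0,p(z)),\qquad\frac{\sum_{j<n'}S_j^2}{(n\beta\Sigma_n)^2}\xrightarrow{\ \mathbb P\ }p(z).\tag{5.13}$$

Next we return from $\zeta_i$ to $\xi_i$. By Proposition 2.3,

$$\mathbb E\sum_{i<n}|\xi_i-\zeta_i|\lesssim n\beta h^{r+1}+o(s_n).\tag{5.14}$$

The second term occurs only in the critical case. There the removed velocities contribute $O(nb_1T^{-1/2})=O(b_1\sqrt T/h)$, which is $o(s_n)$ by (5.3).

For the bias, the weights satisfy
$$\sum_k\alpha_k=1,\qquad\sum_k\alpha_kk^j=0\quad(1\le j<r),\qquad\sum_k\alpha_kk^r=(-1)^{r-1}r!.$$
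So (2.8) and Taylor's formula for $p$ give
$$\mathbb E\hat p_n=p(z)+O\big((b_1\vee b_2)^{m+1}\big)+\big((-1)^{r-1}r!\,a_r(z)+o(1)\big)h^r.$$
With (5.13), (5.14) and Step 5, this proves (a) and the first limit in (b).

Under the assumptions of (b), the right side of (5.14) is $o(s_n)$. The triangle inequality in $\ell^2$ and (5.13) then give $\hat\Sigma_n^2/\Sigma_n^2\to p(z)$ in probability. This proves the second limit.

Under complete observation $I_i^0=J_i^0$ and $\bar Z_i^0\sim\mu$, so no error in powers of $h$ appears.

### Step 8. Proof of (c)

Pass to a subsequence on which $N_n$ is bounded, and let $\mathcal B$ be the full window. The proofs of (5.1), (5.7), the first bound in (5.9), and (5.11) use neither $N_n\to\infty$ nor the removal of slow velocities. So these bounds remain valid.

By (2.7), the probability that $I_i^k\ne J_i^k$ for some $k$ and some $i<n$ is $\lesssim n\beta h^2=N_n\kappa h^2\to0$.

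Let $q_j$ be the probability that all the $J_i^k$ vanish in the blocks $0,\dots,j-1$, with $q_j=1$ for $j\le0$. The blocks $0,\dots,j-3$ are $\mathcal F_{(j-1)Lh}$-measurable. So (5.11) and the Markov property give
$$q_j-q_{j+1}\le C\pi_n\,q_{j-2}.$$
Once $4C\pi_n\le1/2$, induction gives $q_{j+1}\ge(1-4C\pi_n)q_j$, because the induction hypothesis implies $q_{j-2}\le4q_j$. There are at most $2T+1$ blocks, so
$$\mathbb P(\xi_0=\dots=\xi_{n-1}=0)\ge(1-4C\pi_n)^{2T+1}-o(1).$$
This is bounded away from zero, since $T\pi_n=N_n$ is bounded. Convergence to a continuous distribution function is uniform, so an atom of this size rules out a nondegenerate Gaussian limit. ∎

### Proof of Proposition 3.2

The critical case of (i) follows from (3.7). Let the design be regular, and let $t=jh$ with $j\ge j_0$. The nondegeneracy of $(A,D)$ noted in Step 5 holds in every dimension. It gives
$$|\gamma_j|\lesssim\varphi(t)\max_k\int_{\mathcal B}\mathbb P(|tv+A|\le2b_1)\,du\,dv.$$
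Suppose that $t>8\theta_v$. Then either $|v|\ge b_1^{1/3}$ and $t|v|>4b_1$, or $|v|<b_1^{1/3}$ and $t>4b_1^{2/3}$. In both cases, projecting on the direction of $v$ gives

$$\mathbb P(|tv+A|\le2b_1)\lesssim b_1\big(t+|v|^2+b_1^{2/3}\big)^{-3/2}.\tag{5.15}$$

(i) Splitting the sum at $t=8\theta_v$, we get
$$\sum_{j\ge j_0}|\gamma_j|\lesssim\frac1h\int_{\mathcal B}\int_0^{\theta_v}\varphi\lesssim\frac{\beta\tau}h=o(\beta).$$
It remains to show that $\gamma_j=o(\beta)$ for each fixed $j\ge1$. We may argue along subsequences.

If $b_2^2=o(h)$, then $\mathbb P(|D|\le2b_2)\to0$, because $D/\sqrt h$ has a fixed nondegenerate law. If $b_2^2\gtrsim h$, then $\tau\ge\theta\wedge b_2^2$ forces $\theta=o(h)$. For $y\ne0$ this means $b_1=o(h)$, so $|tv+A|\le2b_1$ requires $|A|\gtrsim h$, which has vanishing probability. For $y=0$ it gives $b_1=o(hb_2)$, so $\{v:|tv+A|\le2b_1\}$ has volume $o(b_2^d)$. In each case $\gamma_j=o(\beta)$.

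(ii) Here $\theta_v\asymp b_1$ on $\mathcal B$. For a large constant $C$, (5.15) bounds the contribution of $t>Cb_1$ by a constant times
$$\frac{\beta b_1}h\int_0^\infty\varphi(t)(1+t)^{-3/2}\,dt=o(\beta b_1/h).$$
For $t\le Cb_1$ we have $t|v-y|+\mathbb E|A|=o(b_1)$ and $\mathbb E|D|=o(b_2)$. So, uniformly in this range,
$$\gamma_j/\beta=\int K(u,v)K(u-ty/b_1,v)\,du\,dv+o(1).$$
A Riemann sum with mesh $h/b_1\to0$ concludes the proof. ∎

## 6. Non-stationary case

Theorem 6.2 of Cattiaux, León and Prieur (2014) discards an initial stretch of data whose duration tends to infinity. By (2.1), the same device extends (3.8) to any initial law. It is not needed unless the process can start exactly at $z$.

**Theorem 6.1.** *Theorem 3.1(b) remains true when $Z_0$ has any law $\nu$ with $\nu(\{z\})=0$.*

*Proof.* Fix $t_0>0$. We first show that $\sum_{ih\le t_0+1}|\xi_i|=o_P(s_n)$ under $\mathbb P_\nu$. Define $I_i^k$ and $J_i^k$ with the full window.

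Paths are uniformly continuous on $[0,t_0+2]$. So almost surely, for large $n$, $I_i^k=J_i^k$ for all the indices in this sum. Since $Z_0\ne z$ almost surely, the path avoids $z$ during $[0,\delta]$ with a probability that tends to one as $\delta\to0$. On that event, the terms with $ih\le\delta$ vanish for large $n$. By (5.9), the remaining $J_i^k$ have total expectation at most $C(\delta,t_0)\beta/h=o(s_n)$. This proves the claim, which applies in particular to $\nu=\mu$.

Under both $\mathbb P_\nu$ and $\mathbb P_\mu$, deleting the blocks that begin before time $t_0$ therefore changes $\hat p_n$ and $\hat\Sigma_n$ by $o_P(\Sigma_n)$. The modified statistics depend only on $(Z_t)_{t\ge t_0}$. By (2.1), their laws under $\mathbb P_\nu$ and $\mathbb P_\mu$ differ in total variation by at most $\int\min(2,\Psi\rho^{t_0})\,d\nu$. Let $n\to\infty$ and then $t_0\to\infty$. ∎

## References

D. Aldous (1989). *Probability Approximations via the Poisson Clumping Heuristic.* Springer.

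C. Amorino and A. Gloter (2023). Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity. *Statistics* **57**. arXiv:2203.01055.

P. Cattiaux (1986). Hypoellipticité et hypoellipticité partielle pour les diffusions avec une condition frontière. *Ann. Inst. H. Poincaré* **22**, 67–112.

P. Cattiaux, J. R. León and C. Prieur (2014). Estimation for stochastic damping Hamiltonian systems under partial observation. I. Invariant density. *Stochastic Process. Appl.* **124**, 1236–1260.

F. Comte, C. Prieur and A. Samson (2017). Adaptive estimation for stochastic damping Hamiltonian systems under partial observation. *Stochastic Process. Appl.* **127**.

S. Delattre, A. Gloter and N. Yoshida (2022). Rate of estimation for the stationary distribution of stochastic damping Hamiltonian systems with continuous observations. *Ann. Inst. H. Poincaré Probab. Statist.* **58**, 1998–2028.

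N. Dexheimer and C. Strauch (2022). Estimating the characteristics of stochastic damping Hamiltonian systems from continuous observations. *Stochastic Process. Appl.* **153**. arXiv:2109.13190.

M. I. Gordin (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* **10**, 1174–1176.

P. Hall and C. C. Heyde (1980). *Martingale Limit Theory and Its Application.* Academic Press.

V. Konakov, S. Menozzi and S. Molchanov (2010). Explicit parametrix and local limit theorems for some degenerate diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.* **46**, 908–923.

R. Maillet and G. Szymanski (2024, revised 2026). Estimation of the invariant measure of a multidimensional diffusion from noisy observations. arXiv:2404.12181.

M. H. Neumann (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. *ESAIM Probab. Stat.* **17**, 120–134.

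M. Sköld and O. Hössjer (1999). On the asymptotic variance of the continuous-time kernel density estimator. *Statist. Probab. Lett.* **44**, 97–106.

L. Wu (2001). Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems. *Stochastic Process. Appl.* **91**, 205–238.
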